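# Logarithmic limits to the adaptivity of kernel sum-of-squares bands under Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares (SoS) prediction bands are fitted to cover every training point and are then rescaled by conformal calibration. Allain, Da Veiga and Staber propose to approach local coverage by tuning the kernel lengthscale. We bound what such tuning can achieve in a location-scale model.

Our first result concerns a uniform design in dimension $d$, a smooth non-polynomial scale, and a Matérn kernel with $\nu+d/2$ an integer. The centre must be uniformly accurate or lie in a fixed Sobolev ball, and the mean width must be bounded. Under Gaussian noise, the mean local coverage error is then at least of order $(\log n)^{-1-d/\nu}$, simultaneously for all lengthscales, penalties and calibration factors. Under Student noise with more than four degrees of freedom, it stays bounded away from zero.

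Our second result gives the exact worst-case rate over arbitrary designs and a Sobolev ball of scales, for Gaussian noise and a known mean. Any rule that covers all training points and minimizes a criterion not involving the responses has error at least of order $\log\log n/\log n$. Kernel SoS attains this rate with a fixed lengthscale, while rules without the covering constraint converge polynomially.

## 1 Introduction

A useful prediction band should be wide where the response is noisy and narrow elsewhere. Split conformal prediction guarantees coverage on average over the inputs, but with a rescaled score it adjusts only one number. Coverage at a given input therefore depends on the shape learned before calibration.

Liang (2022) and Fan et al. (2023) learn this shape by requiring the band to contain every training point. The requirement is convex, and it fits naturally with the kernel SoS models of Marteau-Ferey et al. (2020). Allain et al. (2025) combine it with a width term and two operator penalties, and derive a scalable dual problem. They select the lengthscale with the Hilbert-Schmidt Independence Criterion (HSIC), motivated by a bound on local coverage.

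It is natural to ask how much a better selection criterion, kernel or penalty could add. A location-scale model is a favourable place to ask. All residual quantiles then have the same shape, so fitting an extreme quantile and shrinking it introduces no modelling error. Even here, we find that the covering constraint imposes a severe limit.

**Outline and contributions.** Section 2 describes the setting and earlier work. Section 3 states the results, which are proved in Appendix A.

- Theorem 1 bounds the error of every tuning at once, for a fixed distribution with uniform design and under the conditions listed in the abstract. It applies even to an oracle that knows the distribution.
- Theorem 2 gives a worst-case lower bound of order $\log\log n/\log n$ under Gaussian noise. It holds for every covering rule whose criterion does not involve the responses, convex or not.
- Theorem 3 shows that kernel SoS with an accurate centre matches this bound for every design.

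## 2 Local coverage and kernel sum-of-squares

### 2.1 Local coverage

**The model.** We observe $n$ independent copies of

$$Y=m_0(X)+\sigma(X)\varepsilon,\qquad X\in\mathcal X=[0,1]^d,$$

where $\sigma$ is continuous and positive and $\varepsilon$ is independent of $X$. We consider two noise laws:

- for standard Gaussian noise, set $\rho_n=1/\log n$;
- for Student noise with more than four degrees of freedom, set $\rho_n=1$.

Fix $\alpha\in(0,1)$ and define $z$ by $\mathbb P(|\varepsilon|>z)=\alpha$. The empirical law of the inputs is $P_n$.

**Measuring adaptivity.** For a band $[m\pm qg]$, held fixed while a new pair $(X,Y)$ is drawn, put

$$e(x)=\Big|\mathbb P\big(Y<m(x)-qg(x)\mid X=x\big)-\tfrac\alpha2\Big|+\Big|\mathbb P\big(Y>m(x)+qg(x)\mid X=x\big)-\tfrac\alpha2\Big|$$

and $\mathrm{Err}=\int e\,dP_X$. When $m=m_0$, $e(x)$ is exactly the distance from the coverage at $x$ to $1-\alpha$. Allain et al. (2026) use such coverage gaps in their experiments. The noise density is bounded, continuous and positive, so

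$$c\min(D,1)\le e\le CD,\qquad D=|m-m_0|+|qg-z\sigma|. \tag{1}$$

Split conformal prediction takes $q=\hat q$, the $\lceil(1-\alpha)(n'+1)\rceil$-th smallest value of $|Y-m(X)|/g(X)$ on $n'$ further observations.

### 2.2 Kernel sum-of-squares

**The learning problem.** Let $\mathcal H$ be the reproducing kernel Hilbert space of the Matérn kernel with smoothness $\nu$ and lengthscale $\theta$. It is the Sobolev space of order $s=\nu+d/2$. Write $\phi_x$ for its feature map, and $f_A(x)=\langle\phi_x,A\phi_x\rangle$ for a positive semidefinite operator $A$. Given a centre $m$, kernel SoS solves

$$\min_{A\succeq0}\ J(A)=b\,P_nf_A+\lambda_1\|A\|_\star+\lambda_2\|A\|_F^2\quad\text{subject to}\quad f_A(X_i)\ge(Y_i-m(X_i))^2,\ \ i\le n, \tag{2}$$

and returns $g=\sqrt{f_A}$. We allow all $b,\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2>0$. Liang's problem is the case $b=\lambda_2=0$.

Allain et al. (2025) also optimize $m$ over a ball, adding a least-squares term of weight $a$, which they set to zero for symmetric noise. The operator part of any joint solution solves (2) for the fitted centre.

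**Earlier guarantees.** Liang (2022) bounds marginal miscoverage. Fan et al. (2023) also bound the mean width, by comparison with a population envelope of the residuals. No finite envelope exists for unbounded noise. Allain et al. (2025, 2026), building on Deutschmann et al. (2023), bound local coverage by dependence measures, without deriving a rate in $n$. We know of no published lower bound on the local coverage error of (2).

**Related lower bounds.** The relative fluctuation $1/\log n$ of a Gaussian maximum is classical (see Hall, 1979). It does not settle our question, since an optimization problem might average many local extremes.

The closest results concern kernel interpolation. Rakhlin and Zhai (2019) prove inconsistency for the Laplace kernel in odd dimensions at every bandwidth. Buchholz (2022) and Karhadkar et al. (2026) treat further Sobolev spaces, while Haas et al. (2023) show that spiky kernels can be consistent. We borrow from this literature the comparison with a sum of bumps. In (2), however, the active constraints are unknown in advance, and three terms of the objective compete.

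Our counting argument for Theorem 2 is inspired by sample compression (Littlestone and Warmuth, 1986).

## 3 Limits of adaptivity under full training coverage

### 3.1 Hyperparameter tuning

For a cube $Q$, write $|v|_Q^2=\int_Q|\nabla^sv|^2$, where $\nabla^s v$ is the full tensor of derivatives of order $s$.

**Theorem 1 (All tunings).** *Let $s=\nu+d/2$ be an integer and let $X$ be uniform on $\mathcal X$. Suppose that $\sigma\in C^{2s}(\mathcal X)$ is positive and is not a polynomial of degree less than $s$. For all $R,\beta>0$ there is $c>0$ such that, for all large $n$, the following holds with probability at least $1-\beta$.*

*Take any centre with $\|m-m_0\|_\infty\le c\rho_n$ or $|m-m_0|_{\mathcal X}\le R$. Take any $(\theta,b,\lambda_1,\lambda_2)$, any solution of (2), and any $q\ge0$ with $q\int_{\mathcal X} g\le R$. Then*

$$P_X\{e>c\rho_n\}\ge c\rho_n^{d/\nu},\qquad\text{and hence}\qquad \mathrm{Err}\ge c^2\rho_n^{1+d/\nu}.$$

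All these choices may depend on the data and on the distribution. The condition on $m$ covers a known mean and any preliminary estimate with a polynomial uniform rate. If $m_0\in H^s$, it also covers the joint problem over a fixed $H^s$ ball, for every $a\ge0$.

As an example, take the design, noise and kernel of the first test case of Allain et al. (2025), with such a centre. There $X$ is uniform on an interval, $\sigma(x)^2=0.1+2x^2$ and $\nu=5/2$. Every tuning with bounded mean width has error at least of order $(\log n)^{-7/5}$. With Student noise instead, every such tuning is inconsistent.

The proof, in Appendices A.1 and A.2, uses the fact that no feasible operator improves all three terms of $J$ at once. This yields a spatial scale at which the solution is regular and touches the data in a fixed fraction of the cells. An accurate band would force the noise maxima in those cells to agree more closely than random maxima do.

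**Remark 1.** The HSIC bound of Allain et al. (2025, Proposition 4) has the form: coverage on every set $\omega$ is at least $1-\alpha-\Delta/P_X(\omega)$. Let $m=m_0$, let $\bar p$ be the marginal coverage, and take for $\omega$ the set of undercovered inputs. Any valid bound of this form must then have

$$2\Delta\ge \mathrm{Err}+1-\alpha-\bar p.$$

Calibration on $n'\ge n$ independent points gives $\bar p\le1-\alpha+O_{\mathbb P}(n^{-1/2})$. Theorem 1 therefore also limits every possible sharpening of that bound.

### 3.2 Changing the kernel or the objective

An *envelope rule* returns a pair $(m,g)$ that minimizes a criterion over a class of pairs, subject to $|Y_i-m(X_i)|\le g(X_i)$ for all $i$. Ties are broken by a total order. The class, criterion and order are arbitrary and may depend on the inputs, but not on the responses. Examples include (2) with a fixed centre and any kernel, and the joint problem with $a=0$, each with fixed hyperparameters.

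Now let $s>d/2$ be any real number and fix $R\ge2$. Let $\mathcal P$ contain the models with Gaussian noise, $m_0=0$, arbitrary $P_X$, $\sigma\ge1/R$ and $\|\sigma\|_{H^s(\mathcal X)}\le R$. Put $K_n=\lfloor(\log n)^{1/(2s)}\rfloor^d$.

**Theorem 2 (All envelope rules).** *There is $c>0$ with the following property. For each $n$, fix a family of at most $2^{K_n/4}$ envelope rules. There is a sequence of models in $\mathcal P$ under which, with probability tending to one, every rule in the family satisfies*

$$\inf_{q\ge0}\mathrm{Err}\ge c\,\frac{\log\log n}{\log n}.$$

The permitted family size exceeds every power of $\log n$. Selection within the family, by HSIC or by an oracle, cannot help.

**Theorem 3 (Kernel SoS attains the bound).** *Fix any $\theta>0$. Solve (2) with $\lambda_1=\lambda_2=1$, $b=(\log n)^2$ and a centre satisfying $\|m-m_0\|_\infty\le1/\log n$. Calibrate on $n'\ge n$ points. Uniformly over $\mathcal P$, with probability tending to one,*

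$$\mathrm{Err}\le C\,\frac{\log\log n}{\log n}.$$

The proofs are in Appendices A.3 and A.4. With $m=0$, the two theorems show that kernel SoS is minimax rate-optimal among envelope rules.

**Remark 2.** The slow rate is caused by the constraint. On $\mathcal P$ we have $\mathbb E(|Y|\mid X)=\sigma(X)\mathbb E|\varepsilon|$. Regress $|Y|/\mathbb E|\varepsilon|$ on $X$ by least squares over the admissible scales. The standard Rademacher bound for a Hilbert ball gives $L^2(P_X)$ error $O_{\mathbb P}(n^{-1/4})$ for every design. By (1), the band $[\pm z\hat\sigma]$ has $\mathrm{Err}=O_{\mathbb P}(n^{-1/4})$.

## 4 Limitations

- For a uniform design and Gaussian noise, we do not determine the exact power of $\log n$. It lies between $1$ and $1+d/\nu$.
- Theorem 1 requires integer $s$, which for $\nu=5/2$ means odd $d$. It does not cover arbitrary centres from a growing ball. The data-driven radius of Allain et al. (2025) need not stay bounded.
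- The hard designs in Theorem 2 are discrete and depend on $n$.
- The results are asymptotic and concern multiplicative calibration without outlier removal. They do not conflict with good performance on small samples.

## 5 Conclusion

Under Gaussian noise with a known mean, the best worst-case coverage error of an envelope rule has order $\log\log n/\log n$, and kernel SoS already attains it. Under the assumptions of Theorem 1, a logarithmic obstruction persists for a single smooth distribution and unrestricted tuning. These results point to the covering constraint as the part of the method to change.

## Appendix A. Proofs

### A.1 Three lemmas

In A.1 and A.2 we work under the assumptions of Theorem 1. Unless stated otherwise, $c$ and $C$ depend only on $d,\nu,\sigma,\alpha,R$ and the noise law. For a cube $Q$, $kQ$ is its concentric dilate by $k$.

A *level* is a number $W=2^{-j}$, $j\ge0$, with $K=W^{-d}\le n$. It divides $\mathcal X$ into $K$ cells of side $W$, and "avg" denotes the average over these cells. Let $W_*$ be the smallest level.

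Put $N=n/K$ and define $T=T_W$ by $\mathbb P(|\varepsilon|>T)=1/(2N)$. For both noise laws, $T\ge c$ and $T_{2W}\le CT_W$. Let $n_Q$ be the number of inputs in $Q$. Let $M_Q$ be the largest $|\varepsilon_i|$ there, with $M_Q=0$ if $Q$ is empty. Fix $4<p<p'\le2p$ with $\mathbb E|\varepsilon|^{p'}<\infty$.

**Lemma 1.** *For all $\xi,\beta>0$ there are a dyadic $W_0$ and $\delta_0\in(0,1/2)$ such that, for large $n$, the following hold with probability at least $1-\beta$.*

*(a) At every level $W\le W_0$, $\operatorname{avg}(n_Q/N)^2\le C$ and $\operatorname{avg}(M_Q/T)^p\le C$. At least a quarter of the cells have $M_Q\ge T$.*

*(b) At every such level, for all $t>0$ and $0<\delta\le1/2$, the fraction of cells with $|M_Q-t|\le\delta t$ is at most $C\delta/\rho_n+\xi$.*

*(c) At level $W_*$, a fraction at least $c$ of the cells are empty. For all but a fraction $\xi$, the cube $5Q$ lies in $\mathcal X$ and its inputs are $\delta_0W_*$-separated.*

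*(d) The largest $|\varepsilon_i|$ exceeds the second largest by a factor at least $1+\delta_0\rho_n$. Its input is at distance at least $\delta_0$ from $\partial\mathcal X$. Every axis-parallel cube $Q$ has $P_n(Q)\le|Q|+n^{-1/4}$.*

*Proof.* (a) Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). For monotone $h$, the variables $h(n_Q)$ therefore have nonpositive covariances. Apply Chebyshev's inequality with

$$h(k)=(k/N)^2,\qquad h(k)=1-(1-1/(2N))^k,\qquad h(k)=\mathbf 1_{k=0}.$$

Each $h(n_Q)$ has bounded variance, and the second has mean at least $1-e^{-1/2}>1/3$. Outside an event of probability $C/K$, we obtain the bound on the counts and $\operatorname{avg}\mathbb P(M_Q\ge T\mid X_1,\dots,X_n)\ge1/3$. At level $W_*$, where $N<2^d$, we also obtain the empty cells claimed in (c).

Given the inputs, the $M_Q$ are independent, so Chebyshev's inequality gives the fraction $1/4$. Moreover,

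$$\mathbb E\big[(M_Q/T)^{p'}\mid X_1,\dots,X_n\big]\le1+n_Q\,\mathbb E\big[(|\varepsilon|/T)^{p'}\mathbf 1_{|\varepsilon|>T}\big]\le1+Cn_Q/N.$$

For independent centred variables and $1\le r\le2$, one has $\mathbb E|\sum V_j|^r\le2\sum\mathbb E|V_j|^r$ (von Bahr and Esseen, 1965). With $r=p'/p$, this gives the moment bound in (a) outside probability $CK^{1-r}$. The sum of these failure probabilities over levels $W\le W_0$ tends to zero with $W_0$.

(b) Put $S(x)=\mathbb P(|\varepsilon|>x)$. For Student noise, $-xS'(x)/S(x)$ is bounded. For Gaussian noise it is at most $1+x^2\le1+2\log(1/S(x))$. The logarithm of a maximum of $1\le k\le n$ absolute errors thus has density

$$-xS'(x)\,k(1-S(x))^{k-1}\le\frac{-xS'(x)}{S(x)}\min(1,nS(x))\le C/\rho_n$$

at $\log x$. Given the inputs, each event in (b) has probability at most $C\delta/\rho_n$. By symmetrization and the VC bound for intervals, the expected uniform deviation of the corresponding cell fractions is at most $CK^{-1/2}$. Apply Markov's inequality and sum over levels.

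(c) The expected number of pairs of inputs within distance $\delta_0W_*$ is at most $C\delta_0^dK$. Each pair affects a bounded number of cells, and boundary cells form a fraction $O(W_*)$. Use Markov's inequality and take $\delta_0$ small.

(d) Let $U_1<U_2$ be the two smallest of the uniform variables $S(|\varepsilon_i|)$. Then $U_1/U_2$ is uniform and $\mathbb P(U_1<n^{-2})\le1/n$. Wherever $S\ge n^{-2}$, we have $-d\log S/d\log x\le C/\rho_n$. This gives the gap for small $\delta_0$. The input of the largest error is uniform on $\mathcal X$. The last assertion is the VC inequality for cubes. ∎

Let $\Pi$ be the $L^2(Q)$ projection onto polynomials of degree less than $s$, on a cube $Q$ of side $w$. The Bramble–Hilbert lemma and Sobolev embedding give

$$\sup_Q|v-\Pi v|\le Cw^\nu|v|_Q \tag{3}$$

(Brenner and Scott, 2008). We also use the Remez inequality: a polynomial of fixed degree that is bounded by one on a subset of half the volume of a cube is bounded by $C$ on the cube (Brudnyi and Ganzburg, 1973).

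**Lemma 2.** *Let $Q\subset\mathcal X$ be a cube of side $w$. Let $u:Q\to\mathbb R^r$ satisfy $|h\cdot u|_Q^2\le E$ for every unit vector $h$. Let $t\ge0$ and $\delta\ge w^\nu(\sqrt E+t)$. If $\big||u|-t\sigma\big|\le\delta$ on half of $Q$, then $\big||u|-t\sigma\big|\le C\delta$ on all of $Q$, with $C$ independent of $r$.*

*Proof.* By (3), $|u-\Pi u|+t|\sigma-\Pi\sigma|\le C\delta$ on $Q$. The polynomial $F=|\Pi u|^2-t^2(\Pi\sigma)^2$ therefore satisfies $|F|\le C\delta(t+\delta)$ on half of $Q$, and hence on all of $Q$.

If $\delta\le ct$ with $c$ small, then $t\Pi\sigma\ge ct$, so $\big||\Pi u|-t|\Pi\sigma|\big|\le|F|/(ct)\le C\delta$. Otherwise this difference is at most $|F|^{1/2}\le C\delta$. ∎

**Lemma 3.** *Let $Q$ be a unit cube and $\mathcal L=(\kappa^2-\Delta)^s$.*

*(i) If $\mathcal Lv=0$ in $Q$, then $\kappa^2\sup_{Q/2}|v|\le C\int_Q|v|$, with $C$ independent of $\kappa$.*

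*(ii) Suppose $\kappa\le\kappa_0$ and, in $5Q$, $\mathcal Lv$ is a combination of Dirac masses at $\delta_0$-separated points. Then $\|v\|_{H^s(Q)}\le C(\kappa_0,\delta_0)\int_{5Q}|v|$.*

*Proof.* (i) The function $U(x,y)=v(x)\cos(\kappa y)$ satisfies $\Delta^sU=0$ on $Q\times(-1,1)$. The interior derivative estimate for polyharmonic functions bounds $|\partial_y^2U(x,0)|$ by $C\|U\|_{L^1}$ for $x\in Q/2$.

(ii) Here constants may depend on $\kappa_0$ and $\delta_0$. Testing against a bump of radius $\delta_0/2$ bounds each Dirac coefficient in $4Q$ by $C\int_{5Q}|v|$. There are boundedly many such coefficients. Since $s>d/2$, finite measures embed in $H^{-s}$. For a smooth cutoff $\chi$ supported in $4Q$, both $\chi v$ and $\chi\mathcal Lv$ thus have $H^{-s}$ norm at most $C\int_{5Q}|v|$.

Let $\chi'$ be another cutoff, equal to one near the support of $\chi$. The difference $(1-\Delta)^s(\chi v)-\chi\mathcal Lv$ is a differential operator of order at most $2s-1$ applied to $\chi'v$. Hence

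$$\|\chi v\|_{H^{j+1}}\le C\big(\|\chi\mathcal Lv\|_{H^{-s}}+\|\chi'v\|_{H^j}\big),\qquad -s\le j<s.$$

Iterate with nested cutoffs. ∎

### A.2 Proof of Theorem 1

Rescaling the Hilbert norm only rescales $\lambda_1$ and $\lambda_2$. We may therefore take

$$\|v\|^2=\int_{\mathbb R^d}(\kappa^2+|y|^2)^s|\hat v(y)|^2\,dy,\qquad \kappa=\sqrt{2\nu}/\theta.$$

Then $\mathcal L\phi_x$ is the Dirac mass at $x$.

Let $A$ solve (2). Compressing $A$ to the span of the $\phi_{X_i}$ preserves all training values. It strictly decreases both norms unless it leaves $A$ unchanged. Thus $A=\sum_lu_l\otimes u_l$, with finitely many nonzero orthogonal $u_l$ in that span. Writing $u=(u_l)$, we have $g=|u|$, and each $\mathcal Lu_l$ is a combination of Dirac masses at the inputs.

Let $G$ be the Gram matrix of the $u_l$ in $\mathcal H$. Let $G_Q$ be their Gram matrix for the quadratic form $\kappa^{2s}\int_Qv^2+|v|_Q^2$, and let $E_Q$ be its largest eigenvalue. We have $\sum_QG_Q\preceq G$ and $\operatorname{tr}(G_QG_{Q'})\ge0$. It follows that $\sum E_Q\le\operatorname{tr}G$ and $\sum E_Q^2\le\|G\|_F^2$. Hence, at every level,

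$$\sum_QE_Q\le\min\big(\|A\|_\star,\ \sqrt K\,\|A\|_F\big). \tag{4}$$

Work on the event of Lemma 1. Put $\eta=\eta_0\rho_n$ and $Z=\{e>\eta\}$. We derive a contradiction from

$$|Z|<c_1\eta^{d/\nu}. \tag{5}$$

The theorem then follows with $c=\min(\eta_0,c_1\eta_0^{d/\nu})$. The auxiliary constants are chosen in the order $\kappa_0,\gamma,\xi,(W_0,\delta_0),\Lambda,\eta_0,c_1$. None depends on $n$ or on the tuning.

**Step 1: the centre is uniformly accurate.** By (1), we have $q>0$. With $t=z/q$,

$$|m-m_0|\le C\eta\quad\text{and}\quad|g-t\sigma|\le C\eta t\qquad\text{outside }Z. \tag{6}$$

The width assumption gives $\int_{\mathcal X} g\le Ct$.

If $|m-m_0|_{\mathcal X}\le R$, apply Lemma 2 to $m-m_0$, with its parameter $t$ equal to zero, on cubes of side $\eta^{1/\nu}$. By (5), $Z$ occupies at most half of each cube. Under either assumption on the centre we thus have $\|m-m_0\|_\infty\le C\eta$, and so

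$$\big||Y_i-m(X_i)|-\sigma(X_i)|\varepsilon_i|\big|\le C\eta. \tag{7}$$

**Step 2: the lengthscale is not far below the sample spacing.** By Lemma 1(c), Markov's inequality and (5), some empty cell $Q$ at level $W_*$ satisfies

$$\int_Qg\le Ct|Q|,\qquad |Z\cap Q|<2^{-d}|Q|.$$

Rescale Lemma 3(i) and apply it to each $h\cdot u$. This gives $(\kappa W_*)^2g\le Ct$ on $Q/2$. That cube contains a point outside $Z$, where $g\ge ct$. Hence $\kappa W_*\le\kappa_0$ for a constant $\kappa_0\ge1$.

Let $\overline W$ be the largest level at most $\min(W_0,\kappa_0/\kappa)$. It exists, and $\overline W\ge W_*$.

**Step 3: a comparison at each level.** Fix a level $W\le\overline W$. Call a cell *active* if one of its constraints holds with equality, and let $\pi_W$ be the fraction of active cells. Let $r_Q$ be the largest absolute residual in $Q$. By (7), $r_Q\le C(M_Q+T)$.

Let $v_Q$ be a translated and rescaled copy of a fixed smooth bump, with $0\le v_Q\le1$, equal to one on $Q$ and supported in $3Q$. Define

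$$B=\sum_{Q\text{ active}}r_Q^2\,v_Q\otimes v_Q.$$

This operator satisfies every active constraint. A short step from $A$ towards $B$ is therefore feasible, and convexity gives $J(A)\le J(B)$.

Since $\kappa W\le\kappa_0$, we have $\|v_Q\|^2\le CW^{-2\nu}$. Since $s$ is an integer, each bump is orthogonal to all but boundedly many others. Put $\zeta=1/2-2/p>0$. Hölder's inequality and Lemma 1(a) give

$$\big(\operatorname{avg}r_Q^4\mathbf 1_{Q\text{ active}}\big)^{1/2}\le C\pi_W^\zeta T^2.$$

Using Cauchy–Schwarz and the bound on the counts, we obtain

$$P_nf_B\le C\pi_W^\zeta T^2,\qquad \max\big(\|B\|_\star,\sqrt K\|B\|_F\big)\le C\pi_W^\zeta T^2KW^{-2\nu}.$$

The operator $B$ cannot strictly decrease all three of $P_nf_A$, $\|A\|_\star$ and $\|A\|_F$. By (4), at least one of the following holds:

$$\text{(I)}\quad P_nf_A\le C\pi_W^\zeta T^2,\qquad\qquad\text{(II)}\quad\operatorname{avg}W^{2\nu}E_Q\le C\pi_W^\zeta T^2.$$

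**Step 4: choosing a level.** From now on, $W$ is the largest level at most $\overline W$ where (II) holds. If there is none, set $W=W_*$. For a sufficiently large constant $\Lambda\ge1$, all but a fraction $2\xi$ of the cells satisfy

$$W^{2\nu}E_Q\le\Lambda^2(t+T)^2. \tag{8}$$

Under (II), this is Markov's inequality. Otherwise $W=W_*$. Then Lemma 1(c) and Markov's inequality show that all but a fraction $2\xi$ of the cells have $5Q\subset\mathcal X$, separated inputs in $5Q$, and $W^{-d}\int_{5Q}g\le Ct/\xi$. Lemma 3(ii), rescaled, gives (8) for these cells. Enlarging $\Lambda$, we also ensure that every cell satisfies (8) when (II) holds with $W=W_0$.

Put $w=W(\eta/\Lambda)^{1/\nu}$. Call a cell *good* if (8) holds and $|Z\cap Q|\le w^d/2$. By (5), the second condition fails for a fraction at most $2c_1\Lambda^{d/\nu}$ of the cells. Choose $c_1$ to make this smaller than $\min(\xi,W_0^d)$. At least a fraction $1-3\xi$ of the cells are then good. All are good if (II) holds with $W=W_0$.

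Apply Lemma 2 and (6) to the subcubes of side $w$ of a good cell. We obtain $|g-t\sigma|\le C\eta(t+T)$ throughout that cell.

For $\xi<1/12$, some good cell has $M_Q\ge T$. Feasibility and (7) give $T\le t+C\eta(t+T)$, so $t\ge T/2$ when $\eta_0$ is small. Consequently, in every good cell,

$$|g-t\sigma|\le C\eta t,\qquad M_Q\le(1+C\eta)t,\qquad|\varepsilon_i|\ge(1-C\eta)t\ \text{ for each active }i. \tag{9}$$

**Step 5: many active cells are impossible.** We postpone the case where $W=W_0$ and (II) holds. In all other cases, we claim that $\pi_W\ge\gamma$ for a constant $\gamma>0$ independent of $\xi$. There are two possibilities.

- *Alternative (I) holds at $W$ or $2W$.* By Cauchy–Schwarz and Lemma 1(a), good cells contain a fraction at least $1-C\sqrt\xi\ge1/2$ of the inputs. Thus (9) gives $P_nf_A\ge cT^2$. Compare this with (I), using $T_{2W}\le CT_W$ and $\pi_{2W}\le2^d\pi_W$.
- *Alternative (II) holds and $W=\overline W<W_0$.* Then $\kappa W\ge1/2$, so Sobolev embedding gives $\sup_Qg^2\le CW^{2\nu}E_Q$. By (9), the left side of (II) is at least $cT^2$.

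This proves the claim. Take $\xi\le\gamma/8$. By (9), a fraction at least $\gamma-3\xi$ of the cells have $|M_Q-t|\le C\eta t$. Lemma 1(b) bounds this fraction by $C\eta_0+\xi$, a contradiction for small $\eta_0$.

**Step 6: the remaining case.** Now $W=W_0$, and (9) holds throughout $\mathcal X$. In this step constants may also depend on $W_0$. In particular, $\kappa\le\kappa_0/W_0\le C$.

For small $\eta_0$, (9) and Lemma 1(d) imply that only the index $i$ of the largest absolute error can be active. It is active, since otherwise $A$ could be scaled down.

Let $C_nv=\int v(x)\phi_x\,dP_n(x)$. The Lagrange equations in the variables $u_l$, with multiplier $\Gamma$, are

$$(\mu_l+bC_n)u_l=\Gamma u_l(X_i)\phi_{X_i},\qquad \mu_l=\lambda_1+2\lambda_2\|u_l\|^2>0.$$

Hence $u_l(X_i)\ne0$ and $1=\Gamma\langle\phi_{X_i},(\mu_l+bC_n)^{-1}\phi_{X_i}\rangle$. This inner product is strictly decreasing in $\mu_l$. All the $\mu_l$ are therefore equal, and all the $u_l$ are proportional. So $A$ has rank one.

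By (9), $u_1$ does not vanish on $\mathcal X$. One of the functions $v=\pm u_1/t$ thus satisfies $\sup_{\mathcal X}|v-\sigma|\le C\eta$. It also satisfies

$$v+b'C_nv=\Gamma'\phi_{X_i} \tag{10}$$

for some $b'\ge0$ and $\Gamma'>0$. Pairing (10) with $v$ gives $\|v\|^2+b'P_nv^2=\Gamma'v(X_i)$. Hence $\|v\|^2\le C\Gamma'$ and $b'\le C\Gamma'$.

Let $\chi$ be a rescaled fixed bump with $\chi(X_i)=1$, supported in the cube of side $\tau<\delta_0$ centred at $X_i$. Pair (10) with $\chi$. For large $n$, Lemma 1(d) gives

$$\Gamma'=\int\chi\,\mathcal L\sigma+\int(v-\sigma)\mathcal L\chi+b'P_n(v\chi)\le C\tau^d+C\eta\tau^{-2\nu}+C\Gamma'\tau^d.$$

For small $\tau$, the last term can be absorbed on the left. Since $|v|_{\mathcal X}^2\le\|v\|^2\le C\Gamma'$, inequality (3) on $\mathcal X$ yields

$$\sup_{\mathcal X}|\sigma-\Pi v|\le C\eta+C\big(\tau^d+\eta\tau^{-2\nu}\big)^{1/2}.$$

Choosing first $\tau$ and then $\eta_0$ makes the right side arbitrarily small. But $\sigma$ has positive distance from the polynomials of degree less than $s$. This contradiction completes the proof. ∎

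### A.3 Proof of Theorem 2

We use one property of envelope rules. *If two samples have the same inputs, and the output for each covers the other sample, then the outputs coincide.* Indeed, each output is then no worse than the other in the same total order.

**The models.** Write $\ell=\log n$, $K=K_n$ and $\eta=(\log K)/(30\ell)$. Divide $\mathcal X$ into $K$ equal cubes of side $w$, with centres $x_1,\dots,x_K$. Give mass $1/2$ to the corner $x_0=0$ and mass $1/(2K)$ to each centre.

Fix a smooth $\psi\ge0$ supported in $(-1/2,1/2)^d$ with $\psi(0)=1$. For $\omega\in\{0,1\}^K$, put

$$\sigma_\omega(x)=1+\eta\sum_{j=1}^K\omega_j\,\psi\big((x-x_j)/w\big).$$

Its $H^s$ norm is at most $1+C\eta w^{-s}\le1+C\eta\sqrt\ell$, so these models lie in $\mathcal P$ for large $n$. Generate all $2^K$ samples from the same inputs and errors.

Let $M_j$ be the largest absolute error at $x_j$, and set $\tau^2=2\ell-\log\ell-\log K$. Gaussian tail estimates give

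$$\mathbb P(\varepsilon^2>\tau^2)\asymp K^{1/2}/n,\qquad \mathbb P\big(\varepsilon^2>\tau^2+\tfrac12\log K\big)\asymp K^{1/4}/n.$$

Also $\tau^2+\frac12\log K\ge(1+3\eta)^2\tau^2$ for large $n$. With probability tending to one, therefore,

$$M_0\ge(1+3\eta)\tau,\qquad\#\{j\ge1:M_j>\tau\}\le K/100. \tag{11}$$

Fix inputs and errors satisfying (11), and fix one rule.

**An accurate band ignores most atoms.** Call $\omega$ a *success* if its output $(m,g)$ has $\mathrm{Err}\le c_0\eta$ for some $q$, and fix such a $q$. Call an atom *accurate* if

$$|m|\le\eta/10\quad\text{and}\quad|qg/z-\sigma_\omega|\le\eta/10$$

there. By (1), for small $c_0$ the inaccurate atoms have total mass at most $1/50$. In particular, $x_0$ is accurate. Let $S$ contain the indices $j\ge1$ that are inaccurate or have $M_j>\tau$. Then $|S|\le K/20$.

Feasibility gives $g(x_0)\ge M_0-\eta/10$. For $j\notin S$, accuracy gives $g(x_j)\ge(1-\eta/5)g(x_0)$. Hence, for large $n$,

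$$g(x_j)-|m(x_j)|\ge(1-\eta/5)\big((1+3\eta)\tau-\eta/10\big)-\eta/10\ge(1+\eta)\tau.$$

The output therefore covers the responses at $x_j$ for either value of $\omega_j$.

**Counting.** By the property stated at the start, successes with the same pair $(S,\omega|_S)$ have the same output. Outside $S$, we have $\omega_j=1$ exactly when $g(x_j)>z(1+\eta/2)/q$. For a fixed output, varying $q$ gives at most $K+1$ such patterns. For large $n$, the number of successes is thus at most

$$(K+1)\sum_{k\le K/20}\binom Kk2^k\le(K+1)2^{0.34K}\le2^{K/2}.$$

On (11), at most a fraction $2^{-K/4}$ of the vectors $\omega$ are successes for some rule in the family. Averaging over $\omega$, we find a model whose probability of any success is at most $2^{-K/4}+o(1)$. Finally, $\eta\asymp\log\log n/\log n$. ∎

### A.4 Proof of Theorem 3

Write $\ell=\log n$. The events below have probability tending to one uniformly over $\mathcal P$. Constants depend only on $d,\nu,\theta,\alpha,R$.

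**A feasible comparison.** We may assume $\max_i\varepsilon_i^2\le2\ell$. For large $n$, each squared standardized residual $(Y_i-m(X_i))^2/\sigma(X_i)^2$ is then within one of $\varepsilon_i^2$.

Extend $\sigma$ to an element of $\mathcal H$ of norm at most $C$. The operator $(2\ell+1)\sigma\otimes\sigma$ is feasible. Comparing its objective with that of the solution $A$, and writing $F=f_A-2\ell\sigma^2$, gives

$$P_nF\le C,\qquad\|A\|_\star\le C\ell^3.$$

The feature map is bounded and Hölder continuous. Thus $F$ has supremum and Hölder constant at most $C\ell^3$. Partition $\mathcal X$ into a deterministic grid of $K'\le\ell^C$ cells, fine enough that $F$ oscillates by at most one on each.

**The shape.** Call a cell *heavy* if its probability is at least $1/(K'\ell^3)$. The remaining cells have total probability at most $\ell^{-3}$. By Markov's inequality, we may assume that their empirical mass is at most $1/\ell$.

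Binomial and Gaussian tail bounds, with a union bound over cells, give two properties of every heavy cell $Q$. First, $P_n(Q)\ge P_X(Q)/2$. Second, $Q$ contains an input with $\varepsilon_i^2\ge2\ell-C\log\ell$.

Feasibility now gives $F\ge-C\log\ell$ on heavy cells, while $F\ge-C\ell$ everywhere. Writing $F_-$ for the negative part,

$$P_n|F|=P_nF+2P_nF_-\le C\log\ell.$$

Treating heavy and remaining cells separately, we obtain

$$\int|F|\,dP_X\le2(P_n|F|+1)+C\le C\log\ell.$$

Since $|g/\sqrt{2\ell}-\sigma|\le C|F|/\ell$, inequality (1) gives $\mathrm{Err}(q_0)\le C\log\ell/\ell$ at $q_0=z/\sqrt{2\ell}$.

**Calibration.** Let $H(q)$ be the marginal coverage given the training sample. It is continuous and nondecreasing. Its limit is at least $1-\ell^{-3}$, because $g>0$ on heavy cells. The Dvoretzky–Kiefer–Wolfowitz inequality gives $|H(\hat q)-(1-\alpha)|\le1/\ell$ with probability tending to one.

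Both conditional tail probabilities decrease in $q$ at every input, and $|H(q_0)-(1-\alpha)|\le\mathrm{Err}(q_0)$. Hence

$$\mathrm{Err}(\hat q)\le\mathrm{Err}(q_0)+|H(\hat q)-H(q_0)|\le2\,\mathrm{Err}(q_0)+\frac1\ell\le C\,\frac{\log\ell}{\ell}.\qquad∎$$
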